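\documentclass{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Dm}{\mathrm{D}_{\max}}

\title{White Errors in Sequential Prediction:\\An Exact Characterization and a One-Bit Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that attains the entropy bound on the maximum deviation leaves a white (i.i.d.) uniform error. We ask which white errors the other predictors can leave. For stationary ergodic sequences with additive innovations, we find all such error laws of finite differential entropy. The answer depends only on the innovation law and on the Kolmogorov--Sinai entropy $\kappa$ of the sequence relative to its innovations. Whenever the bound is attainable, the maximum deviations of white uniform errors are exactly $N$ times the bound, for the integers $1\le N\le 2^{\kappa}$. A white uniform error then certifies optimality if and only if $\kappa$ is less than one bit.
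\end{abstract}

\section{Introduction}

A predictor is commonly judged by its errors: once they are independent and identically distributed, one concludes that nothing is left to be learned from the data. This check is attractive because it requires no knowledge of the data distribution. Where worst-case guarantees are needed, it matters how far from optimal a predictor can be and still pass.

Fang and Zhu \cite{FZ19} showed that the maximum deviation of a prediction error is at least $2^{h-1}$, where $h$ is the conditional entropy of a data point given its past; see \cite{FZ20} for other norms. Equality requires a white uniform error. This led them to a ``uniformizing-whitening principle'', which they proposed both as a check on predictors and as a training objective. Either use raises the converse question: \emph{given a sequence, which white errors can its predictors produce?}

For linear predictors the question is classical. An all-pass filter turns i.i.d.\ Gaussian data into a white Gaussian error of any larger variance. For non-Gaussian i.i.d.\ data of finite variance, no nontrivial linear predictor has an i.i.d.\ error \cite{Ros}. The entropy gained by a linear filter is governed by its non-minimum-phase zeros \cite{DMO}. On the nonlinear side, posterior matching \cite{SF} adds to an i.i.d.\ noise a causal signal of a prescribed law and obtains an i.i.d.\ sum. That signal, however, is started from an external random message, whereas a predictor has only the data. We know of no earlier characterization for general deterministic predictors.

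We give one for every stationary ergodic sequence of the form $\bx_k=m(\bx_{k-1},\bx_{k-2},\ldots)+\bu_k$, where $\bu_k$ has law $\mu$ and is independent of the past. This class contains all stationary ergodic sequences for which the bound of \cite{FZ19} is attained. Let $\kappa$ be the Kolmogorov--Sinai entropy of the sequence relative to $\{\bu_k\}$. Assuming finite differential entropies, there is a predictor that has a white error and differs from $m$ by an offset of law $\lambda$ if and only if
\[
H(\lambda)=\infty\qquad\text{or}\qquad h(\mu*\lambda)\le h(\mu)+\kappa ,
\]
where $H$ is Shannon entropy. For i.i.d.\ data this says that $H(\lambda)$ is zero or infinite. For uniform errors it gives a sharp upper bound $2^{h+\kappa-1}$ on the maximum deviation, together with the complete list of possible values.

The proofs borrow three ideas: privacy amplification \cite{BBCM}, the chaining of keys from block to block in channels with feedback \cite{AC}, and the Baire category method of Burton and Rothstein (see \cite{BKS}). We also prove a version of Sinai's factor theorem that is at once one-sided, as in \cite{OW}, and relative, as in \cite{Tho}.

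Section~2 collects notation and known tools. Section~3 constructs white errors for memoryless sequences. Section~4 proves the characterization and applies it to the maximum deviation, and Section~5 concludes.

\section{Preliminaries}

Random variables are written in boldface, logarithms are to base $2$, and functions are measurable. Processes are indexed by $\mathbb{Z}$. We write $\bx_{1,\ldots,n}$ for a finite segment, $\bx_{<k}$ for a past, and $\bx$ for a whole trajectory. \emph{White} means i.i.d., and a \emph{uniform} error is one that is uniform on an interval. As in \cite{FZ19}, the maximum deviation is $\Dm(\be_k)=\operatorname{ess\,sup}|\be_k-\mathbb{E}\be_k|$.

Differential entropy is denoted by $h$ and Shannon entropy by $H$, with $H(\lambda)=\infty$ if the law $\lambda$ is not discrete. Throughout, $\mu$ is a law on $\mathbb{R}$ with a density and with $h(\mu)$ finite. For independent $\bu_0\sim\mu$ and $\bv_0\sim\lambda$, put
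\[
C(\lambda)=I(\bv_0;\bu_0+\bv_0)\le H(\lambda).
\]
When finite, $C(\lambda)$ equals $h(\mu*\lambda)-h(\mu)$. It is finite whenever $\mu*\lambda$ has finite variance. It vanishes only if $\lambda$ is a point mass, since distinct translates of $\mu$ are distinct.

A \emph{coding} of a stationary process $\bx$ is a finite-valued process $\bq$ obtained by applying one function to all shifts of $\bx$. It is \emph{causal} if $\bq_0$ is a function of $\bx_{\le0}$. For a process $\by$ obtained from $\bx$ in the same way, with arbitrary values, let
\[
\overline H(\bq|\by)=\lim_{n\to\infty}\tfrac1nH(\bq_{1,\ldots,n}|\by)=H(\bq_0|\bq_{<0},\by),
\qquad
\kappa(\bx|\by)=\sup_{\bq}\overline H(\bq|\by).
\]
The supremum, taken over all codings, is the relative Kolmogorov--Sinai entropy \cite{Dow}. By the chain rule,
\begin{equation}\label{chain}
\overline H(\bq|\by)\le\overline H(\bw|\by)+\overline H(\bq|\bw,\by)\le\overline H(\bw|\by)+H(\bq_0|\bw_0).
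\end{equation}
These formulas also hold for countably valued processes of finite entropy. Truncation and \eqref{chain} show that admitting them does not change the supremum.

We quote three known results.

\begin{lemma}[Lewis \cite{Lew}; see {\cite[Theorem 2.2]{GL}}]\label{lewis}
Suppose that $\mu$ has a density and $\mu*\lambda$ is uniform on an interval of length $\ell$. Then, for some integer $N\ge1$, $\lambda$ is uniform on $N$ points and $\mu$ is uniform on a finite union of intervals of total length $\ell/N$.
\end{lemma}

\begin{lemma}[Thouvenot \cite{Tho}; see {\cite[Section 1]{Sew}}]\label{thouvenot}
Let $\bx$ be stationary and ergodic with an atomless law, and let $\by$ be as above. For every finite probability vector $p$ with $H(p)\le\kappa(\bx|\by)$, some coding of $\bx$ is i.i.d.\ with law $p$ and independent of $\by$.
\end{lemma}

\begin{lemma}[Ekeland \cite{Eke}]\label{ekeland}
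Let $F\ge0$ be continuous on a nonempty complete metric space, and let $\epsilon>0$. Then some point $a$ satisfies $F(a')+\epsilon\, d(a,a')\ge F(a)$ for all $a'$.
\end{lemma}

The last tool is privacy amplification \cite{BBCM}. We need a key that is exactly independent of the observations, so we include the proof.

\begin{lemma}\label{hash}
Let $(\bB_i,\bE_i)$ be i.i.d., with $\bB_i$ finite-valued and $\bE_i$ a real vector. Suppose that $H(\bB_1|\bE_1)>b$ for an integer $b\ge1$, and let $\epsilon>0$. For all large $r$, there are a function $\chi$ and a variable $\bK$, generated from $(\bB,\bE)_{1,\ldots,r}$ and independent randomness, such that $\bK$ is uniform on $2^{rb}$ labels, $\bK$ is independent of $\bE_{1,\ldots,r}$, and
\[
\Pr\left[\bK\ne\chi(\bB_{1,\ldots,r})\right]\le\epsilon .
\]
\end{lemma}

{\it Proof.}
Fix $\eta>0$ with $b+\eta<H(\bB_1|\bE_1)$. Given $\bE_{1,\ldots,r}$, call a value of $\bB_{1,\ldots,r}$ light if its conditional probability is at most $2^{-r(b+\eta)}$. By the law of large numbers, the probability $\theta_r$ of not being light tends to zero.

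Choose the values of $\chi$ independently and uniformly among the labels. The light mass received by each label has the same mean, and has variance at most $2^{-r(b+\eta)}2^{-rb}$. Hence the $\ell^1$ distance between the conditional law of $\chi(\bB_{1,\ldots,r})$ and the uniform law has expectation at most $2^{-r\eta/2}+2\theta_r$. Fix a $\chi$ that meets this bound, and obtain $\bK$ by a maximal coupling conditionally on $\bE_{1,\ldots,r}$.
\hfill$\square$

\section{White Errors for Memoryless Sequences}

We begin with i.i.d.\ data $\bu$ accompanied by independent side information $\bw$, which may be constant.

\begin{theorem}\label{synthesis}
Let $\bz_k=(\bu_k,\bw_k)$ be i.i.d.\ with law $\mu\otimes p$, where $p$ is a finite probability vector. Let $C(\lambda)<\infty$, and suppose that $H(\lambda)=\infty$ or $C(\lambda)\le H(p)$. Then there is a function $\Phi$ such that $\bv_k=\Phi(\bz_{<k})$ has law $\lambda$ and $\{\bu_k+\bv_k\}$ is white.
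\end{theorem}

{\it Proof.}
Write $C=C(\lambda)$. If $C=0$, a constant $\Phi$ works, so assume $C>0$. Call a finite or infinite sequence $(\bz_k,\bv_k)$, with errors $\be_k=\bu_k+\bv_k$, \emph{admissible} if for every $k$:
\begin{itemize}
\item[(A)] $\bz_k$ has law $\mu\otimes p$ and is independent of $(\bz_{<k},\bv_{\le k})$;
\item[(B)] $\bv_k$ has law $\lambda$ and is independent of $\be_{<k}$.
\end{itemize}
The errors of an admissible sequence are white. By (A), a finite admissible sequence can be realized as
\begin{equation}\label{seed}
\bv_k=F_k(\bz_{1,\ldots,k-1},\bS),
\end{equation}
with a seed $\bS$ uniform on $[0,1]$ and independent of $\bz$. To do so, split $\bS$ into independent uniform variables and sample each $\bv_k$ from its conditional law given the earlier pairs. We say that a time slot is \emph{fresh} if its offset $\bv_k$ is drawn from $\lambda$ with new independent randomness.

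\medskip
\emph{Step 1: reduction to an approximation.}
Let $\mathcal{M}$ be the set of laws of stationary admissible sequences, with the topology of weak convergence. It is nonempty, since all slots may be fresh. It is closed, since stationarity, (A) and (B) can be tested with bounded continuous functions of finitely many coordinates. Thus $\mathcal{M}$ is completely metrizable.

Fix a homeomorphism $g:\mathbb{R}\to(0,1)$, and for $P\in\mathcal{M}$ put
\[
V(P)=\inf_G\ \mathbb{E}_P\left[g(\bv_0)-G(\bz_{<0})\right]^2 .
\]
The infimum is the same over measurable $G$ and over bounded continuous $G$, so each set $\{V<\epsilon\}$ is open. If these sets are dense, Baire's theorem gives a $P\in\mathcal{M}$ with $V(P)=0$. Under this $P$, $\bv_0$ is a function of $\bz_{<0}$, which proves the theorem.

It therefore suffices to fix $P\in\mathcal{M}$ and construct $P_n\in\mathcal{M}$ with $P_n\to P$ and $V(P_n)\le5/n$. Fix $n$.

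\medskip
\emph{Step 2: blocks that return more key than they use.}
There is a finite-valued function $Q$ such that, in a fresh slot,
\begin{equation}\label{gamma}
\gamma:=H(\bw_k,Q(\bu_k)\,|\,\be_k)>\max\{0,\ n(C-H(p))\}.
\end{equation}
If $C\le H(p)$, take $Q$ constant, so that $\gamma=H(p)>0$. If $H(\lambda)=\infty$, then
\[
H(Q'(\bv_k)|\be_k)\ge H(Q'(\bv_k))-C
\]
is unbounded over finite-valued $Q'$. For each $Q'$, the quantity $H(Q'(\bv_k)|\be_k,Q(\bu_k))$ tends to zero along a refining sequence of quantizers $Q$ generating the Borel sets, because $\bv_k=\be_k-\bu_k$. Hence $H(Q(\bu_k)|\be_k)$ is unbounded too, and \eqref{gamma} follows.

Realize $n$ consecutive slots of $P$ as in \eqref{seed}, and let the \emph{key} $\bK$ consist of the first $b$ binary digits of $\bS$. By martingale convergence, we can choose $b\ge1$ and $[0,1]$-valued functions $G_k$ with
\begin{equation}\label{mse}
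\mathbb{E}\left[g(\bv_k)-G_k(\bz_{1,\ldots,k-1},\bK)\right]^2\le 1/n,\qquad 1\le k\le n.
\end{equation}
A \emph{block} consists of these $n$ slots, called \emph{active}, followed by one fresh slot. It is admissible. Attach to it the pair
\[
\bB=(\bK,\bw_{1,\ldots,n+1},Q(\bu_{n+1})),\qquad \bE=\be_{1,\ldots,n+1}.
\]
Since $\bu_k$ is independent of $(\bK,\bw_{1,\ldots,n},\be_{1,\ldots,k-1},\bv_k)$,
\[
I(\bK,\bw_{1,\ldots,n};\be_{1,\ldots,n})
\le\sum_{k=1}^n I(\bK,\bw_{1,\ldots,n},\be_{1,\ldots,k-1},\bv_k;\be_k)=nC.
\]
The fresh slot is independent of the rest of the block, so \eqref{gamma} gives
\[
H(\bB|\bE)\ge b+nH(p)-nC+\gamma>b.
\]

Next choose an integer $c$ with $c\gamma>b$. A \emph{starter} consists of $c$ fresh slots, with the pair $\bB=(\bw_k,Q(\bu_k))_{k\le c}$, $\bE=\be_{1,\ldots,c}$. It uses no key, and it also satisfies $H(\bB|\bE)=c\gamma>b$.

\medskip
\emph{Step 3: chaining the blocks.}
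Take $r$ so large that Lemma~\ref{hash} holds with $\epsilon=1/(cn)$ for both kinds of pairs. An \emph{epoch} consists of stages $0,1,\ldots,c$, run one after another.
\begin{itemize}
\item Stage $0$ consists of $r$ independent starters.
\item For $j<c$, Lemma~\ref{hash} is applied to the $r$ pairs of stage $j$ and produces a string $\bK^{(j+1)}$ of $rb$ bits.
\item Stage $j\ge1$ consists of $r$ blocks, whose keys are the $r$ pieces of $\bK^{(j)}$. All their other randomness, including the remaining digits of their seeds, is new.
\end{itemize}
The length of an epoch is $T=rc(n+2)$, and $rcn$ of its slots are active.

We claim that $\bK^{(j)}$ is uniform and independent of all errors before stage $j$. For $j=1$ this is Lemma~\ref{hash}. Suppose it holds for $j$. Then the blocks of stage $j$ are i.i.d.\ copies of the block of Step~2, so the lemma applies to them. This stage and $\bK^{(j+1)}$ are functions of $\bK^{(j)}$ and of new variables, so they are jointly independent of the earlier errors. By the lemma, $\bK^{(j+1)}$ is uniform and independent of the errors of stage $j$. The claim for $j+1$ follows.

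In particular, each block is independent of all errors preceding it, which gives (B) throughout the epoch. Property (A) holds because $\bv_k$ depends only on earlier values of $\bz$ and on auxiliary randomness independent of $\bz$. So the epoch is admissible.

The variables $\bB$ of stage $0$ are functions of $\bz$ on that stage. Those of stage $j\ge1$ are functions of $\bK^{(j)}$ and of $\bz$ on stage $j$. Applying the functions $\chi$ successively, we can therefore estimate each $\bK^{(j)}$ from the values of $\bz$ in the earlier stages alone. All $c$ estimates are correct with probability at least $1-1/n$. By \eqref{mse}, at each active slot $g(\bv_k)$ can be estimated from the earlier values of $\bz$ in the epoch with mean square error at most $2/n$.

\medskip
\emph{Step 4: making the construction stationary.}
Let $\bz$ be the two-sided i.i.d.\ process, and let $\{\bS_t\}$ be i.i.d.\ seeds independent of it. Choose a Borel set $A$ with $0<\mu(A)\le1/(nT)$, and put
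\[
\tau_t=\min\{i\ge1:\bu_{t-i}\in A\}.
\]
Whenever $T$ divides $\tau_t$, run an epoch on the slots $t,\ldots,t+T-1$, realized as in \eqref{seed} with seed $\bS_t$. Make every other slot $k$ fresh, using $\bS_k$. Let $P_n$ be the resulting stationary law.

Epochs do not overlap. Indeed, if $t<t'<t+T$ were both starting times, then $\tau_{t'}\ge T$ would force $\tau_{t'}=\tau_t+(t'-t)$, which is not divisible by $T$. Moreover, every $k$ with $\tau_k\ge T$ lies in the epoch starting at $k-(\tau_k\bmod T)$. A given slot thus lies in an epoch with probability at least $1-T\mu(A)\ge1-1/n$.

The event that an epoch starts at $t$, and all errors before $t$, are determined by $(\bz,\bS)_{<t}$. Conditionally on these variables, an epoch starting at $t$ has exactly the law built in Step~3. Likewise, the event that $k$ lies in no epoch is determined by $\bz_{<k}$, and on it $\bv_k$ has law $\lambda$ given $(\bz,\bS)_{<k}$. Summing over these cases gives (B), and (A) holds as before. Hence $P_n\in\mathcal{M}$.

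For $l\le n$, a given window of length $l$ lies within the active part of a single block with probability at least
\[
\Bigl(1-\frac1n\Bigr)\frac{n-l+1}{n+2}.
\]
Conditionally on this event, the window has the same law as under $P$, since $P$ is stationary. Hence $P_n\to P$. Finally, $\bz_{<0}$ determines whether slot $0$ lies in an epoch and at which position, and this slot is inactive with probability at most $3/n$. Step~3 then gives $V(P_n)\le5/n$.
\hfill$\square$

\medskip
In words, the errors reveal $C(\lambda)$ bits per step about the variables that drive the offset, and these bits must be replaced. The side information supplies $H(p)$ bits per step. When $H(\lambda)=\infty$ it is not needed, because a single fresh slot hides arbitrarily many bits of $\bu_k$ from the errors.

\section{White Errors for Stationary Sequences}

Let $\bx$ be a real stationary ergodic process. A \emph{predictor} is a rule $\widehat{\bx}_k=f(\bx_{<k})$, and its error is $\be_k=\bx_k-\widehat{\bx}_k$. We say that $\bx$ has \emph{additive innovations} of law $\mu$ if
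\begin{equation}\label{model}
\bx_k=m(\bx_{<k})+\bu_k,\qquad \bu_k\sim\mu\ \text{ independent of }\bx_{<k}.
\end{equation}
The function $m$ is unique up to an additive constant, and $\bu_{\ge k}$ is independent of $\bx_{<k}$. We put
\[
h_\infty(\bx)=h(\bx_0|\bx_{<0})=h(\mu),\qquad \kappa=\kappa(\bx|\bu)\in[0,\infty].
\]
The \emph{offset} of a predictor is $\bv_k=m(\bx_{<k})-\widehat{\bx}_k$. If it has law $\lambda$, then the error $\be_k=\bu_k+\bv_k$ has law $\mu*\lambda$.

We first show that the entropy $\kappa$ can be extracted causally, so that it can serve as the side information of Theorem~\ref{synthesis}.

\begin{proposition}\label{extract}
Let $\bx$ be stationary and ergodic and satisfy \eqref{model}. For every finite probability vector $p$ with $H(p)\le\kappa$, some causal coding of $\bx$ is i.i.d.\ with law $p$ and independent of $\bu$.
\end{proposition}

{\it Proof.}
We use twice the following remark. On an atomless $\sigma$-field, a finite-valued variable whose law is within $\epsilon$ of $p$ in total variation can be given law $p$ by changing it on an event of probability at most $\epsilon$.

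For codings $\bw,\bw'$ with marginal law $p$, put
\[
d(\bw,\bw')=\Pr[\bw_0\ne\bw_0'],\qquad \delta(\bw)=H(p)-\overline H(\bw|\bu)=I(\bw_0;\bw_{<0},\bu).
\]
By \eqref{chain} and Fano's inequality, $\delta$ is uniformly continuous in $d$. The causal codings with marginal $p$ form a nonempty complete metric space $\mathcal{W}$. By Lemma~\ref{ekeland}, some $\bw\in\mathcal{W}$ satisfies
\begin{equation}\label{extremal}
\sqrt{\delta(\bw')}+\tfrac14 d(\bw,\bw')\ge\sqrt{\delta(\bw)}\qquad\text{for all }\bw'\in\mathcal{W}.
\end{equation}
If $\delta(\bw)=0$, then $\bw$ is the required coding. Suppose instead that $\delta:=\delta(\bw)>0$.

\emph{Correcting one symbol.}
Let $\pi$ be the conditional law of $\bw_0$ given $(\bw_{<0},\bu)$. It depends only on $(\bw_{<0},\bu_{\le0})$, because $\bu_{>0}$ is independent of $\bx_{\le0}$. Pinsker's inequality gives
\[
\mathbb{E}\|\pi-p\|_{\mathrm{TV}}\le\sqrt{\delta\ln2/2}<\sqrt\delta .
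\]
Use an independent uniform seed to couple $\pi$ maximally with $p$. This yields a function of $(\bw_{\le0},\bu_{\le0})$ and the seed that has conditional law $p$ given $(\bw_{<0},\bu)$ and differs from $\bw_0$ with probability less than $\sqrt\delta$. Approximate it in probability using finitely many digits of the seed, and restore the marginal $p$ by the remark. By Fano's inequality, we obtain $\widetilde{\bw}=\Gamma(\bw_{\le0},\bu_{\le0},\mathbf{j})$, with $\mathbf{j}$ independent and uniform on some set $\{1,\ldots,L\}$, such that
\begin{equation}\label{correct}
\widetilde{\bw}\sim p,\qquad \Pr[\widetilde{\bw}\ne\bw_0]\le\sqrt\delta,\qquad H(\widetilde{\bw}|\bw_{<0},\bu)\ge H(p)-\delta/4.
\end{equation}

\emph{Correcting at rare times.}
By \eqref{chain}, $\kappa(\bx|\bw,\bu)\ge\kappa-\overline H(\bw|\bu)\ge\delta$. Choose $\theta>0$ so small that the law $(1-\theta,\theta/L,\ldots,\theta/L)$ on $\{0,\ldots,L\}$ has entropy below $\delta$. Lemma~\ref{thouvenot} gives a coding $\bs$, not necessarily causal, that is i.i.d.\ with this law and independent of $(\bw,\bu)$. Define
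\begin{equation}\label{rare}
\bw'_k=\begin{cases}\bw_k,&\bs_k=0,\\ \Gamma(\bw_{\le k},\bu_{\le k},\bs_k),&\bs_k\ne0.\end{cases}
\end{equation}
By \eqref{correct}, $\bw'$ has marginal $p$, $d(\bw,\bw')\le\theta\sqrt\delta$, and
\begin{align*}
\overline H(\bw'|\bu)&\ge H\left(\bw'_0\,\middle|\,\bw_{<0},\bu,\bs_{<0},1_{\{\bs_0=0\}}\right)\\
&\ge(1-\theta)(H(p)-\delta)+\theta(H(p)-\delta/4).
\end{align*}
Thus $\delta(\bw')\le(1-3\theta/4)\delta$, and so
\begin{equation}\label{violate}
\sqrt{\delta(\bw')}+\tfrac14d(\bw,\bw')\le(1-\theta/8)\sqrt\delta .
\end{equation}

\emph{Restoring causality.}
Given $\epsilon>0$, choose $l$ and a coding $\bs^*$ such that $\bs^*_0$ depends only on $\bx_{-l,\ldots,l}$ and $\Pr[\bs^*_0\ne\bs_0]\le\epsilon$. Replace $\bs_k$ by $\bs_{k-l}$ in \eqref{rare}. Since $\bs$ is independent of $(\bw,\bu)$, this delay leaves the joint law of $(\bw',\bw,\bu)$ unchanged, so \eqref{violate} still holds. Now replace $\bs_{k-l}$ by $\bs^*_{k-l}$, and restore the marginal $p$ by the remark. The result is causal, and it is within distance $2\epsilon$ of a coding satisfying \eqref{violate}. For small $\epsilon$, uniform continuity contradicts \eqref{extremal}.
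\hfill$\square$

\medskip
We can now state the characterization.

\begin{theorem}\label{main}
Let $\bx$ be stationary and ergodic with additive innovations of law $\mu$, and let $C(\lambda)<\infty$. There is a predictor with a white error and an offset of law $\lambda$ if and only if
\begin{equation}\label{criterion}
H(\lambda)=\infty\qquad\text{or}\qquad h(\mu*\lambda)\le h_\infty(\bx)+\kappa .
\end{equation}
\end{theorem}

{\it Proof.}
The second condition in \eqref{criterion} says that $C(\lambda)\le\kappa$.

Suppose that \eqref{criterion} holds. If $H(\lambda)=\infty$, let $\bw$ be constant. Otherwise choose a finite probability vector $p$ with $H(p)=C(\lambda)$, and take $\bw$ from Proposition~\ref{extract}. In both cases Theorem~\ref{synthesis} applies to $\bz=(\bu,\bw)$, and $\bz_{<k}$ is a function of $\bx_{<k}$. The predictor $\widehat{\bx}_k=m(\bx_{<k})-\Phi(\bz_{<k})$ has the required properties.

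Conversely, suppose that the error is white and $H(\lambda)<\infty$. As in \cite[Proposition~1]{FZ19}, the variables $(\bx_{\le0},\be_{1,\ldots,k-1})$ and $\bx_{<k}$ determine each other. Whiteness therefore gives
\[
I(\bx_{\le0};\be_{1,\ldots,n})=\sum_{k=1}^nI(\bx_{\le0},\be_{1,\ldots,k-1};\be_k)=\sum_{k=1}^nI(\bx_{<k};\be_k)=nC(\lambda).
\]
Since $\bu_{1,\ldots,n}$ is independent of $\bx_{\le0}$, we also have
\begin{align*}
I(\bx_{\le0};\be_{1,\ldots,n})&\le I(\bx_{\le0};\bv_{1,\ldots,n}|\bu_{1,\ldots,n})\\
&\le\sum_{k=1}^nH(\bv_k|\bv_{1,\ldots,k-1},\bu_{1,\ldots,k-1}).
\end{align*}
Because $H(\lambda)<\infty$, the terms of this sum converge to $H(\bv_0|\bv_{<0},\bu_{<0})$. As $\bu_{\ge0}$ is independent of $\bx_{<0}$, the limit equals $\overline H(\bv|\bu)$, which is at most $\kappa$. Dividing by $n$ gives $C(\lambda)\le\kappa$.
\hfill$\square$

\medskip
The white errors of finite differential entropy thus have exactly the laws $\mu*\lambda$ allowed by \eqref{criterion}, the case of equality included. No smoothness, mixing, or finite memory is assumed, and $m$ enters only through the number $\kappa$.

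\subsection{Maximum deviations of white uniform errors}

By \cite[Theorem~2]{FZ19}, with the past as side information, every predictor satisfies
\begin{equation}\label{FZ}
\Dm(\be_k)\ge2^{h_\infty(\bx)-1},
\end{equation}
with equality exactly when $\be_k$ is uniform and independent of $\bx_{<k}$. So \eqref{FZ} is attainable if and only if \eqref{model} holds with $\mu$ uniform on an interval.

\begin{theorem}\label{ladder}
Let $\bx$ be stationary and ergodic with additive innovations. If a predictor has a white uniform error, then
\begin{equation}\label{values}
\Dm(\be_k)=N\,2^{h_\infty(\bx)-1}\qquad\text{for an integer }N\text{ with }1\le N\le2^{\kappa}.
\end{equation}
If \eqref{FZ} is attainable, then every such integer $N$ occurs.
\end{theorem}

{\it Proof.}
Let the offset have law $\lambda$, so that $\mu*\lambda$ is uniform on an interval of length $2\Dm(\be_k)$. Lemma~\ref{lewis} gives an integer $N$ with
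\[
h_\infty(\bx)=\log\frac{2\Dm(\be_k)}{N},\qquad H(\lambda)=C(\lambda)=\log N.
\]
Since $H(\lambda)$ is finite, Theorem~\ref{main} gives $\log N\le\kappa$.

Conversely, let $\mu$ be uniform on an interval of length $\ell=2^{h_\infty(\bx)}$, and let $\log N\le\kappa$. Take $\lambda$ uniform on $\{0,\ell,\ldots,(N-1)\ell\}$. Then $\mu*\lambda$ is uniform on an interval of length $N\ell$, and \eqref{criterion} holds.
\hfill$\square$

\medskip
The assumption of additive innovations cannot be dropped. For $a>1$ and white uniform $\be$, the noncausal autoregression $\bx_k=-\sum_{i\ge1}a^{-i}\be_{k+i}$ (see \cite{Ros}) satisfies $\bx_k-a\bx_{k-1}=\be_k$. It is Markov, with $h_\infty(\bx)=h(\bx_{-1}|\bx_0)=h(\be_0)-\log a$. The factor $N$ in \eqref{values} is then replaced by the arbitrary real number $a$.

\subsection{Sequences generated by their innovations}

If $\bx$ is a function of $\bu$, then $\kappa=0$. This covers i.i.d.\ sequences and causal invertible ARMA sequences. Theorems~\ref{main} and~\ref{ladder} then take the following form.

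\begin{corollary}\label{zeroinf}
Suppose that $\kappa=0$, and let $C(\lambda)<\infty$. There is a predictor with a white error and an offset of law $\lambda$ if and only if $H(\lambda)\in\{0,\infty\}$. Moreover, every predictor with a white uniform error attains \eqref{FZ}.
\end{corollary}

For example, take i.i.d.\ standard Gaussian data. A white error can be distributed as a standard Gaussian variable plus an independent uniform one, which no linear predictor achieves. It can never be a mixture of two distinct translates of the standard Gaussian law.

The second assertion of the corollary needs exact uniformity. Let $\mu$ have finite variance, and let $\lambda$ be uniform on $[-R,R]$. The resulting white error has maximum deviation at least $R$, while its marginal law is within $\mathbb{E}|\bu_0|/(2R)$ of $\lambda$ in total variation. An exactly white and nearly uniform error can therefore be arbitrarily large.

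\subsection{Markov sequences with a prescribed $\kappa$}

Every finite positive $\kappa$ occurs among first-order Markov sequences for which \eqref{FZ} is attainable. Write $\langle\cdot\rangle$ for the fractional part. Given a finite probability vector $p$, divide $[0,1)$ into half-open intervals of lengths $p_0,p_1,\ldots$, and let $\psi$ map each of them affinely and increasingly onto $[0,1)$. Let $\by$ be i.i.d.\ uniform on $[0,1)$, and put
\begin{equation}\label{example}
\bu_k=\langle\by_k-\psi(\by_{k-1})\rangle,\qquad \bx_k=\psi(\by_{k-1})+\bu_k.
\end{equation}

\begin{proposition}\label{markov}
The sequence \eqref{example} satisfies \eqref{model} with $m(\bx_{<k})=\psi(\langle\bx_{k-1}\rangle)$ and $\mu$ uniform on $[0,1)$. It has $\kappa=H(p)$.
\end{proposition}

{\it Proof.}
We have $\langle\bx_k\rangle=\by_k$, so $\bx$ and $\by$ determine each other and $\bx$ is ergodic. Also, $\bu_k$ is uniform and independent of $\by_{<k}$. This gives \eqref{model}.

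Let $\bw_k$ be the index of the interval containing $\by_k$. The pair $(\psi(\by_{k-1}),\bw_{k-1})$ has law $\mu\otimes p$ and is independent of $\by_{\ge k}$. The same is then true of $(\bu_k,\bw_{k-1})$, so these pairs are i.i.d. Hence $\kappa\ge\overline H(\bw|\bu)=H(p)$.

For the reverse inequality, let $Q$ be a partition of $[0,1)$ into $l$ half-open intervals. For fixed $(\bu,\bw)$, the variable $\by_{k-1}$ is an injective function of $\by_k$, affine and increasing on each of two intervals. Follow the trajectory backward from $\by_n$. By injectivity, each discontinuity and each endpoint of $Q$ met at a given step corresponds to at most one value of $\by_n$. So $(Q(\by_1),\ldots,Q(\by_n))$ takes at most $nl$ values, and $\overline H(Q(\by)|\bw,\bu)=0$. By \eqref{chain}, $\overline H(Q(\by)|\bu)\le H(p)$. These partitions generate the Borel sets, so the Kolmogorov--Sinai theorem \cite{Dow} gives $\kappa\le H(p)$.
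\hfill$\square$

\subsection{The uniformizing-whitening principle}

Theorem~\ref{ladder} settles when a white uniform error is a proof of optimality.

\begin{corollary}\label{onebit}
Let $\bx$ be stationary and ergodic, and suppose that \eqref{FZ} is attainable. Then all predictors with a white uniform error attain \eqref{FZ} if and only if $\kappa<1$.
\end{corollary}

The threshold case can be seen explicitly. For $p=(1/2,1/2)$, the sequence \eqref{example} obeys $\bx_k=\langle2\bx_{k-1}\rangle+\bu_k$. The optimal predictor $\langle2\bx_{k-1}\rangle+1/2$ has maximum deviation $1/2$. The predictor
\[
\widehat{\bx}_k=\langle2\bx_{k-1}\rangle+1-\lfloor2\langle\bx_{k-1}\rangle\rfloor
\]
has error $\bu_k+\bw_{k-1}-1$, which is white and uniform on $[-1,1]$.

This is consistent with the identity $I(\be_k;\bx_{0,\ldots,k-1})=I(\be_k;\be_{0,\ldots,k-1})$ of \cite{FZ19}, where asymptotic whiteness is taken to mean that this quantity tends to zero. If the predictor above is started with a constant $\widehat{\bx}_0$, then $\be_1,\be_2,\ldots$ are exactly i.i.d., yet $I(\be_k;\be_{0,\ldots,k-1})=1$ for every $k\ge1$. The condition in \cite{FZ19} is thus strictly stronger than whiteness of the errors in steady state. In this example, the difference is invisible once the first error is discarded.

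\section{Conclusion}

For stationary ergodic sequences with additive innovations, we have determined all white prediction errors of finite differential entropy. A white uniform error exceeds the entropy bound by an integer factor of at most $2^\kappa$, and all these factors occur when the bound is attainable. The existence proofs are nonconstructive, and the predictors they give may use the entire past. It remains open which white errors can be produced with finite memory, and what replaces \eqref{criterion} when the shape of the conditional law varies with the past.

\end{document}
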